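# Wait-Free History-Independent Hash Tables from LL/SC

Claude

*Autonomous unpublished manuscript*

## Abstract

A concurrent dictionary is *state-quiescent history independent* (SQHI) if, whenever no update is pending, the values in its memory depend only on the stored set. Attiya, Bender, Farach-Colton, Oshman and Schiller built a lock-free SQHI hash table, and proved that a restricted class of tables cannot have wait-free lookups. We determine what wait-free lookups cost in their model, where a process may hold many LL/SC links and the observer does not see the links.

For sets of at most $n$ keys from a universe of size $u$, we give a linearizable SQHI hash table that uses $O(n\log u)$ bits of shared memory for any number of processes. Updates are lock-free, and lookups take $O(\log n\log u)$ steps in the worst case. With at most $n$ processes, all operations can be made wait-free. The construction uses a fixed code obtained by the probabilistic method.

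The table is spread over $\Theta(n\log u)$ cells, and we show that this is necessary. If $u\ge n^{2+\varepsilon}$, cells have $O(\log u)$ bits, and links do not outlive operations, then every SQHI dictionary with wait-free lookups and obstruction-free updates has $\Omega(n\log u)$ cells. The bound holds for every encoding of the set, even with two processes.

## 1 Introduction

History independence [18, 19] asks that the memory of a data structure reveal its contents and nothing about how they came to be. In a concurrent data structure this conflicts with the usual route to wait-freedom, in which a slow operation announces itself and faster operations leave an answer for it. Both the announcement and the answer are records of the past.

Attiya, Bender, Farach-Colton, Oshman and Schiller [2, 3] studied this conflict under *state-quiescent history independence* (SQHI): memory must be canonical whenever no insertion or deletion is pending, even if lookups are in progress. In [3] they built a lock-free SQHI hash table from LL/SC. They also ruled out wait-free lookups for tables that store one key per cell, with limited metadata, and that can be filled to the last cell. They note that the last assumption excludes cells used only for synchronization. Their bound therefore leaves open tables with spare cells, and tables that encode keys in other ways.

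**Our goal.** To our knowledge, the only known wait-free SQHI dictionaries keep a bit for every key of the universe, or keep the entire set in one cell [2]. We ask whether something this drastic is needed.

> Can a compact hash table with word-size cells be both history independent and wait-free? How much memory does it take?

**Our results.** The answer depends on whether memory is counted in bits or in cells. Let $n$ be the capacity and $u$ the size of the universe, with $2\le n\le u$. A *word* is a cell of $O(\log u)$ bits, and an *update* is an insertion or a deletion.

**Theorem 1.** *Fix an integer constant $a\ge1$, and let $n\le N\le u^2$. For any finite number of processes, there is a linearizable SQHI hash table of capacity $n$ that uses $O(N)$ words and $O(N\log u)$ one-bit cells supporting LL/SC, with the following properties.*

1. *Lookups never write and take $O(\log N\log u)$ steps in the worst case. Updates are lock-free.*
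2. *Apply to the empty table a batch of operations on at most $n$ distinct keys, with at most $c$ operations per key. In expectation over a fully random hash function, each lookup takes $O(1+(n/N)^a\log u)$ steps and each update takes $O(c\,(1+(n/N)^a\log u))$ steps, even if the scheduler knows the hash function.*

*With at most $N$ processes, a variant with the same space bound and the same worst-case bound for lookups has wait-free updates as well.*

For $N=n$ the table occupies $O(n\log u)$ bits. When $u\ge n^{1+\varepsilon}$, this is within a constant factor of the information-theoretic minimum. For $N=\lceil n\log^{1/a}u\rceil$, lookups take $O(1)$ expected steps and updates take $O(c)$, the bound obtained in [3] for lock-free operations.

The one-bit cells are all zero in every canonical representation. They store nothing, and one might hope to do with fewer of them, or to pack them into $O(n)$ words. Our second theorem shows that neither is possible. Call an implementation *memoryless* if a process begins every operation in the same local state. The table with lock-free updates in Theorem 1 is memoryless.

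**Theorem 2.** *Consider a linearizable SQHI dictionary of capacity $n$ for two processes, with wait-free lookups and obstruction-free updates. Suppose that it uses $m$ cells of at most $w$ bits, supporting LL/SC and arbitrary read-modify-write primitives, and that links do not outlive operations. Fix $\varepsilon>0$. For sufficiently large $n$:*

1. *If $w=O(\log u)$ and $u\ge n^{2+\varepsilon}$, then $m=\Omega(n\log u)$.*
2. *If the implementation is memoryless, then*
$$m+w+1\ \ge\ \lfloor n/2\rfloor\,\log\frac{u}{n+10mw}.$$
*In particular, for such implementations part 1 holds for $u\ge n^{1+\varepsilon}$, and for $u\ge n^{2+\varepsilon}$ we have $m+w=\Omega(n\log u)$ with no restriction on $w$.*
3. *If only read-modify-write primitives are used and $w<n$, then $mw\ge u$.*

Thus, for $u\ge n^{2+\varepsilon}$, the number of words needed for wait-free lookups is $\Theta(n\log u)$, although all but $O(n)$ of them need only hold one bit. No table of $O(n)$ words has wait-free lookups, whatever its encoding or load. Part 2 says that a memoryless dictionary in this range must either have a cell that holds a constant fraction of the description of the set, or have about as many cells as that description has bits. Part 3 is a short consequence of an observation in [3]. Together with Theorem 1, it separates LL/SC from every read-modify-write primitive, including compare-and-swap: $O(n\log u)$ bits against $u$ bits.

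Theorem 1 does not supersede the table of [3] in every respect. Its constants are large, its code is non-explicit, and a lookup may hold $O(\log N\log u)$ links at once, which current hardware does not support. At $N=n$ our expected step bound is larger than that of [3] by a factor of $\log u$. We do not know whether this factor is necessary.

## 2 Preliminaries

**The shared-memory model.** We follow [3]. Finitely many asynchronous processes apply atomic primitives to shared cells, one cell per step. Besides reads and writes, there are three primitives on a cell $X$:

- $\mathsf{LL}(X)$ returns the value of $X$ and gives the caller a *link* to $X$.
- $\mathsf{VL}(X)$ reports whether the caller's link is still valid.
- $\mathsf{SC}(X,y)$ writes $y$ if the link is valid, and reports whether it did.

A step *touches* $X$ if it invalidates the links to $X$. Every successful SC and every change of value does so. The lower bounds also allow arbitrary deterministic read-modify-write primitives. Whether such a step touches its cell is determined by the primitive applied and the cell's value.

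We assume that *links do not outlive operations*: an SC or VL refers to an LL made in the same operation. The table of [3] has this property (see [7]). Without it, links could serve as persistent shared memory that the observer cannot see.

Only shared-memory steps are counted as time, and only shared cells as space. The hash function and other read-only tables are part of the program. Logarithms are to base 2.

**Dictionaries.** A *state* is a subset of $\mathcal U=\{1,\dots,u\}$ of size at most $n$, initially empty. The operation $\mathsf{lookup}(v)$ returns the truth value $[v\in q]$ in state $q$. The operations $\mathsf{insert}(v)$ and $\mathsf{delete}(v)$ return whether they changed the state.

As in [3], users do not overfill the table. Call a key *live* if it has a pending insertion, or if more of its insertions than of its deletions have returned *true*. We assume that at most $n$ keys are live at any time.

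Implementations must be linearizable [16]. An operation is *wait-free* if it returns after finitely many of its own steps in every execution, and *obstruction-free* if it does so when it runs alone. Updates are *lock-free* if, whenever one of them takes infinitely many steps, infinitely many updates return.

**History independence.** All randomness is fixed at initialization. An implementation is SQHI if, for each initialization, every state $q$ has a vector $\mathsf{can}(q)$ such that the cell values equal $\mathsf{can}(q)$ whenever the state is $q$ and no update is pending. As in [3], links and local states are not part of this vector.

## 3 Overview of the Hash Table Construction

**Helping a lookup that cannot ask.** Suppose that many complete updates run between every two steps of a lookup. The lookup then sees only canonical memory, and it may not change that memory. The updates cannot know which key it wants, and they may move that key away from every cell it reads.

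One trace of the updates does reach the lookup. If an update changes a bit from 0 to 1 and back, the links to that bit become invalid. We call such bits *signals*. An update can *flash* a set of signals $E(S)$ that describes the current set $S$, and still leave memory canonical.

**Decoding a union.** A link does not record when or how often it was invalidated. If sets $S^1,\dots,S^t$ are flashed, the lookup learns only $E(S^1)\cup\dots\cup E(S^t)$. It need not recover any of these sets, however. It only has to output $[v\in S^i]$ for *some* $i$.

We give each key $v$ an ordered list of signals, each labeled *true* or *false*, such that the first listed signal in $E(S)$ has label $[v\in S]$. The first listed signal in a union is also the first in one of its terms, so it gives a legal answer. A cascade of Bloom filters provides such lists with $O(k\log u)$ signals for sets of size at most $k$.

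**Partial flashes.** Neither flashing nor listening is atomic, so a lookup could hear a late signal of a flash and miss an earlier one. We prevent this by nesting. An update raises signals in increasing order and lowers them in decreasing order. A lookup links them in increasing order and validates them in decreasing order.

**Keeping updates local.** Flashing the whole set would be slow. We hash keys into one-word buckets, and an overflowing bucket passes all its keys to a larger bucket above it in a tree. Each bucket has its own signals. An update that stays within one word does not flash at all.

Each leaf has an *agent*, a sequential program that performs the updates for that leaf using locks. The agent's state is kept in a shared word, so any process can execute its next instruction. A stalled process therefore blocks nobody.

## 4 Code and Proof for the Wait-Free Hash Table

### 4.1 A Code That Can Be Decoded from Unions

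The first lemma is the standard random construction of a list-disjunct family [12].

**Lemma 3.** *Let $s\ge1$ be an integer and $D=3\lceil\log 2u\rceil$. One can assign to every key $v$ a set $\Gamma(v)$ of $D$ out of $4sD$ positions so that the following holds. For every $X\subseteq\mathcal U$ with $|X|\le2s$, fewer than $s$ keys $v\notin X$ satisfy $\Gamma(v)\subseteq\Gamma(X)$, where $\Gamma(X)=\bigcup_{x\in X}\Gamma(x)$.*

*Proof.* Arrange the positions in $D$ rows of length $4s$. Each key independently picks a uniform position in every row. A set $X$ covers at most half of each row, so $s$ given keys outside $X$ are all covered with probability at most $2^{-Ds}\le(2u)^{-3s}$. There are at most $(u+1)^{2s}u^s<(2u)^{3s}$ choices for $X$ and these keys. ∎

**Lemma 4.** *For every $k\ge2$ there are*

- *a totally ordered set of $O(k\log u)$ signals,*
- *for each key $v$, a list $L(v)$ of $O(\log k\log u)$ signals, each with a Boolean label, and*
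- *for each $S\subseteq\mathcal U$ with $|S|\le k$, a set $E(S)$ of signals,*

*such that $L(v)\cap E(S)$ is nonempty and its least element has label $[v\in S]$.*

*Proof.* Let $d=\lceil\log k\rceil+1$. Put $s_i=2^{d-i}$ for $1\le i\le d$, and $s_{d+1}=1$. Layer $i$ consists of the positions of a map $\Gamma_i$ given by Lemma 3 for $s_i$. The signals are the positions of all $d+1$ layers, with lower layers first. Set $L(v)=\bigcup_i\Gamma_i(v)$, and label a signal *true* exactly when its layer is even. The size bounds follow.

Given $S$, define $S_0=\mathcal U\setminus S$, $S_1=S$, and
$$S_{i+1}=\{v\in S_{i-1}:\Gamma_i(v)\subseteq\Gamma_i(S_i)\}\qquad(1\le i\le d).$$
The sets with odd index lie inside $S$, and those with even index lie outside it. We have $|S_1|\le2s_1$, and inductively Lemma 3 gives $|S_{i+1}|<s_i\le2s_{i+1}$. In particular, $S_{d+1}=\emptyset$.

Let $E(S)$ contain, from each layer $i$, the signals *not* in $\Gamma_i(S_i)$. It contains the whole last layer, so it meets every $L(v)$.

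Let $i$ be the first layer in which $E(S)$ meets $L(v)$. We claim that $v\in S_{j-1}\cup S_j$ for every $j\le i$. This is clear for $j=1$. If it holds for some $j<i$, then $\Gamma_j(v)\subseteq\Gamma_j(S_j)$, and so $v\in S_j\cup S_{j+1}$. Finally, $v\notin S_i$ because $\Gamma_i(v)\not\subseteq\Gamma_i(S_i)$. Hence $v\in S_{i-1}$, and $v\in S$ exactly when $i$ is even. ∎

### 4.2 The Table and Its Agents

**The tree.** Let $k_0=\max\{64,2a\}$ and $k_{j+1}=k_j^2$. Let $J$ be the least $j\ge1$ with $k_j^2\ge N$. Level 0 consists of $N$ leaves. For $1\le j\le J$, the nodes of level $j$ partition the leaves into consecutive blocks of length $k_j^2$, the last of which may be shorter. These partitions are nested and form a tree with its root at level $J$.

A node $z$ of level $j<J$ has capacity $\mathrm{cap}(z)=k_j$, and the root has capacity $N$. For $1\le j<J$, level $j$ has total capacity at most $2N/k_j$. So all capacities sum to $O(N)$. Along a path from a leaf to the root, their logarithms sum to $O(\log N)$.

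The hash function $h$ maps keys to leaves, and the *path of $v$* leads from $h(v)$ to the root. Everything before Section 4.7 holds for every $h$.

For a state $q$, we define sets $\mathrm{in}_q(z)$ from the leaves up. At a leaf, $\mathrm{in}_q(z)=q\cap h^{-1}(z)$. A node *overflows* if $|\mathrm{in}_q(z)|>\mathrm{cap}(z)$. At an internal node, $\mathrm{in}_q(z)$ is the union of $\mathrm{in}_q(z')$ over its overflowing children $z'$. The *layout* of $q$ is
$$\mathrm{lay}_q(z)=\begin{cases}\top&\text{if $z$ overflows,}\\ \mathrm{in}_q(z)&\text{otherwise.}\end{cases}$$
The root never overflows, and $\mathrm{in}_q(z)$ is monotone in $q$. Each key of $q$ is stored once, at the first node on its path that does not overflow.

**The cells.** Each node $z$ has a lock, a header $H_z$, and one bit for each signal of Lemma 4 with $k=\mathrm{cap}(z)$. We write $L_z$ and $E_z$ for its code.

- The header of a leaf holds $\top$ or a sorted set of at most $k_0$ keys. Each leaf $b$ also has a control word $C_b$, which holds the state of agent $b$.
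- An internal node has two arrays $A_z$ and $B_z$ of $\mathrm{cap}(z)$ words. Its header holds $\top$ or names one of the arrays.

This gives $O(N)$ words and $O(N\log u)$ one-bit cells. The *content* of $z$ is $\top$ if $H_z=\top$. Otherwise it is the set in the header, or in the array that the header names.

In $\mathsf{can}(q)$, each node has content $\mathrm{lay}_q(z)$. An internal node keeps its set in $A_z$, sorted and padded with $\bot$. All other arrays are empty, all signals are 0, all locks are free, and all agents are idle.

For a node $z$ on the path of $v$, let $\mathrm{ans}_t(z,v)$ be true if, at time $t$, the key $v$ belongs to the first content other than $\top$ at or above $z$. The *represented set* is
$$Q_t=\{v:\mathrm{ans}_t(h(v),v)\}.$$

**Jobs.** An update that changes the membership of $x$ is carried out by agent $h(x)$ as a *job* (Algorithm 1). Assigning a set to an array means writing it word by word, sorted and padded.

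**Algorithm 1: the program of an agent.**
```
job(op, x):                         // z_0, z_1, ... is the path of x
 1  for j = 0, 1, ...:
 2      acquire the lock of z_j
 3      G  ← union of the contents of z_0, ..., z_j other than ⊤
 4      G' ← G ∪ {x} if op = insert, and G \ {x} otherwise
 5      if content(z_j) ≠ ⊤ and |G'| ≤ cap(z_j): break
 6  for e = j, ..., 0 (insert) or e = 0, ..., j (delete): put(z_e, T_e)
 7  release the locks of z_0, ..., z_j, and become idle

put(z, T):
 8  if z is a leaf:
 9      H_z ← T; if this replaced ⊤ by a set: flash(z, T)
10  else if T = ⊤:
11      H_z ← ⊤; A_z ← ∅
12  else:
13      B_z ← T; H_z ← "B"; flash(z, T)
14      A_z ← T; H_z ← "A"; flash(z, T); B_z ← ∅

flash(z, T):
15  for each signal σ of z in increasing order: σ ← [σ ∈ E_z(T)]
16  for each signal σ of z in decreasing order: σ ← 0
```

The new contents $T_0,\dots,T_j$ in Line 6 are defined in this order. Take the keys of $G'$ whose paths contain $z_e$ and which are in none of the earlier sets. Then $T_e$ is this set if its size is at most $\mathrm{cap}(z_e)$, and $\top$ otherwise.

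**Lemma 5.** *Suppose that a job's operation takes a state $q$ to a different state $q'$, and that the job finds $\mathrm{lay}_q$ in the nodes it locks.*

1. *The job stops locking at the first node $z_j$ on its path that does not overflow under the larger of $q$ and $q'$. The two layouts agree outside $z_0,\dots,z_j$, and $T_e=\mathrm{lay}_{q'}(z_e)$ for $e\le j$.*
2. *Whatever happens at other nodes, the job's writes change $Q_t$ exactly once, by adding or removing $x$.*

*Proof.* (1) Nodes off the path of $x$ receive the same keys under $q$ and $q'$. A deletion stops at the first node that does not overflow under $q$.

For an insertion, suppose that $z_0,\dots,z_{e-1}$ overflow under $q'$. By induction on $e$, the set $\mathrm{in}_{q'}(z_e)$ consists of $\mathrm{in}_q(z_e)$, the keys stored in $z_0,\dots,z_{e-1}$ under $q$, and $x$. If $z_e$ overflows under $q$, it also overflows under $q'$. Otherwise $\mathrm{in}_{q'}(z_e)$ is the current $G'$. So Line 5 tests exactly whether $z_e$ overflows under $q'$.

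In both cases, $z_j$ passes no keys upward under either state. The layouts therefore agree outside the locked nodes, and under $q'$ the locked nodes store exactly $G'$. Every key of $\mathrm{in}_{q'}(z_e)$ is stored in one of $z_e,\dots,z_j$. By induction on $e$, it follows that $\mathrm{in}_{q'}(z_e)$ is the set used to define $T_e$.

(2) The job cannot affect a key whose path avoids the locked nodes. For any other key $v$, let $z_e$ be the lowest locked node on its path. Since the content of $z_j$ is never $\top$ during the job, $\mathrm{ans}(z_e,v)$ depends only on locked nodes. It equals $[v\in G]$ in the old layout and $[v\in G']$ in the new one.

Each call of put changes the content of its node at most once. Let $z$ be the first node at or above $z_e$ that does not overflow under the *smaller* of $q$ and $q'$. The nodes from $z_e$ up to, but not including, $z$ have content $\top$ throughout.

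In an insertion, $z$ gives the old answer until it is rewritten. By then all locked nodes above it have their new contents, so the answer is new from then on. In a deletion, the nodes above $z$ keep their old contents until after $z$ is rewritten, and from that moment $z$ gives the new answer.

Thus $\mathrm{ans}(z_e,v)$ is constant for $v\ne x$, and changes once for $v=x$, in which case $e=0$. At every time, membership of $v$ in $Q_t$ either equals $\mathrm{ans}_t(z_e,v)$ or is determined below $z_e$. The claim follows. ∎

**Jobs as instructions.** We break a job into instructions of four kinds: write a value to a cell, acquire a lock, release a lock, and *compute*. A compute instruction inspects the headers and arrays of the locked nodes and changes only the agent's state. For the other three kinds, the agent's state alone specifies the cell, the value to be written and the next state.

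This state fits in a word. It holds $op$, $x$, a program counter, loop indices, the old and new contents of the leaf, and the current instruction. Larger sets are recomputed when needed, as follows. In an insertion, only $z_j$ receives a set, and $z_j$ is rewritten first. In a deletion, $G$ is the old content of $z_j$, and $z_j$ is rewritten last. In both cases $G$ is still in memory while Line 13 fills $B_z$, and after that $T$ can be read from $B_z$.

### 4.3 Executing the Agents

Processes run the agents by Algorithm 2. A lock holds *free* or the name of an agent. We say that an instruction of agent $b$ on a cell $X$ is *done* in the following cases:

- a write of $f$ is done if $X=f$;
- an acquire is done if $X=b$;
- a release is done if $X\ne b$.

The *target* of the instruction is $f$, $b$ or *free*, respectively.

**Algorithm 2: updates.**
```
update(op, x):
17  b ← h(x)
18  loop:
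19      if LL(C_b) ≠ idle: drain(b)
20      else if lookup(x) = [op = insert]: return false
21      else if SC(C_b, first state of job(op, x)): drain(b); return true

drain(b):
22  g ← b
23  while read(C_b) ≠ idle:
24      g ← step(g); if g = ⊥: g ← b

step(b):                            // returns ⊥ except in Line 32
25  s ← LL(C_b); if s = idle: return
26  if s specifies a compute instruction:
27      read the headers and arrays of the nodes locked according to s
28      if VL(C_b): SC(C_b, next state)
29      return
30  X ← the cell specified by s; y ← LL(X); if not VL(C_b): return
31  if y shows that the instruction is done: SC(C_b, next state)
32  else if the instruction is an acquire and y ≠ free: return y
33  else: SC(X, target)
```

A *phase* of agent $b$ lasts from one successful SC on $C_b$ to the next. Lemmas 6–8 are proved together by induction on the length of the execution.

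**Lemma 6.** *The nodes evolve as in an execution in which the agents run Algorithm 1 themselves, each instruction taking effect once, within its phase. Every successful SC on a lock, header, array word or signal changes its value.*

*Proof.* Consider a phase whose instruction concerns a cell $X$. By induction, only the holder of a node's lock modifies its header, arrays and signals. Also, only instructions of $b$ put $b$ into a lock or remove it. So once the instruction is done, it stays done for the rest of the phase.

A process that reaches Line 33 for this phase linked $X$ during the phase, by the validation in Line 30, and at a time when the instruction was not done. The phase ends only after some process sees, during the phase, that the instruction is done. Between these two times $X$ changes, which invalidates the first process's link.

Hence Line 33 can succeed only within the phase, and only while $X$ still has the value seen in Line 30. In particular, only a free lock is acquired. A success changes $X$, makes the instruction done, and invalidates the links of all other attempts.

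If Line 28 succeeds, all reads in Line 27 took place within the phase. During that phase the locked nodes did not change, so the next state is correct. ∎

Lemma 6 and Algorithm 1 give three facts about every node $z$.

- **(F1)** An array is not modified while the header names it.
- **(F2)** Whenever a signal of $z$ is 1, the content of $z$ is a set $S$, and the signals equal to 1 form an initial segment of $E_z(S)$.
- **(F3)** After $H_z$ changes to the name of an array, or changes away from $\top$, a complete flash occurs before $H_z$ changes again.

### 4.4 Linearizability

A lookup (Algorithm 3) tries to read a node directly while listening to its signals. If the direct attempts fail, the signals supply the answer.

**Algorithm 3: lookups.**
```
lookup(v):
34  y ← read(H_h(v)); if y ≠ ⊤: return [v ∈ y]
35  return query(h(v), v)

query(z, v):
36  for σ ∈ L_z(v) in increasing order: heard[σ] ← (LL(σ) = 1)
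37  climbed ← false
38  repeat three times:
39      y ← LL(H_z)
40      if y is a set: return [v ∈ y]                    // z is a leaf
41      else if y names an array: r ← binary search for v in that array
42      else if climbed: break
43      else: climbed ← true; r ← query(parent(z), v)
44      if VL(H_z): return r
45  for σ ∈ L_z(v) in decreasing order: if not VL(σ): heard[σ] ← true
46  return the label of the least σ with heard[σ]
```

Each call of query makes at most one recursive call and takes $O(\log\mathrm{cap}(z)\log u)$ other steps. A lookup therefore takes $O(\log N\log u)$ steps, and none of them writes.

**Lemma 7.** *A call $\mathsf{query}(z,v)$ returns $\mathrm{ans}_t(z,v)$ for some time $t$ during the call.*

*Proof.* We use induction from the root down. The header of the root is never $\top$. A return in Line 40 is correct at the time of Line 39.

If the call returns in Line 44, the header did not change during that iteration. If it named an array, the array was constant by (F1), and the search is correct. If it was $\top$, then $\mathrm{ans}(z,v)=\mathrm{ans}(\mathrm{parent}(z),v)$ throughout the recursive call, and the induction hypothesis applies.

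Suppose that the call reaches Line 45. We first show that a complete flash took place between Lines 36 and 45. If the loop ended in Line 42, the header was $\top$, changed, and later was $\top$ again, so (F3) applies. Otherwise three validations failed, so $z$ is internal and its header changed at least three times. The first two of these changes cannot both be to $\top$, so (F3) applies again.

Let $I_\sigma$ be the interval between the LL and the VL of a signal $\sigma\in L_z(v)$. Every successful SC on $\sigma$ flips it. Hence $\sigma$ is heard if and only if it equals 1 at some time in $I_\sigma$. By Lemma 4, the complete flash raised a signal of $L_z(v)$, so some signal is heard.

Let $\sigma$ be the least signal heard, and let $t\in I_\sigma$ be a time at which it equals 1. Let $S$ be the content of $z$ at time $t$. For each $\sigma'<\sigma$ in $L_z(v)$, we have $I_\sigma\subseteq I_{\sigma'}$, and $\sigma'$ is not heard. So $\sigma'$ equals 0 at time $t$. By (F2), $\sigma\in E_z(S)$, and no such $\sigma'$ is in $E_z(S)$. By Lemma 4, the label of $\sigma$ is $[v\in S]=\mathrm{ans}_t(z,v)$. ∎

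It follows that $\mathsf{lookup}(v)$ returns $[v\in Q_t]$ for some time $t$ during its execution.

Number the jobs in the order in which they acquire their last lock. Let $q_0=\emptyset$, and let $q_i$ be the result of applying the operation of job $i$ to $q_{i-1}$.

**Lemma 8.** *Job $i$ satisfies the hypotheses of Lemma 5 with $q=q_{i-1}$ and $q'=q_i$.*

*Proof.* We maintain the following invariant. When $i$ jobs have acquired their last lock, every node that is not held by one of them has the content given by $\mathrm{lay}_{q_i}$. In particular, a job that is still acquiring locks finds this layout in all the nodes it holds.

Let $x$ be the key of such a job. Only jobs on $x$ change its membership in $Q_t$ or in $q_i$, and agent $h(x)$ runs these jobs one at a time. So the two memberships agree whenever that agent is idle. The job was started by a successful SC in Line 21, so the agent was idle throughout the lookup in Line 20. By Lemma 7, the job's operation changes $q_i$.

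Next we check the sizes. A key of $q_i$ has more insertion jobs than deletion jobs among the first $i$. These include the job of every deletion that has returned *true*. So the key is live. The key $x$ is also live, because it belongs to $q_i$ or its insertion is pending. Hence $|q_i\cup\{x\}|\le n$.

Lemma 5 now applies. When a job acquires its last lock, the layout changes only at nodes that it holds, and it writes their new contents before releasing them. Until then, no other job changes the layout at those nodes. This preserves the invariant. ∎

We linearize an update that starts a job at the step in which the job changes $Q_t$. This step lies within the update, which returns only after seeing its agent idle. We linearize a lookup, and an update that returns *false*, at a time when the answer of its lookup agrees with $Q_t$. By Lemmas 5 and 8, $Q_t$ is always the state produced by the operations linearized so far, and all responses are correct.

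### 4.5 History Independence

Suppose that no update is pending, and let $q$ be the state. Every job has finished, because its update saw the agent idle before returning. So all agents are idle and all locks are free. By the invariant of Lemma 8, the contents are $\mathrm{lay}_q$. Every call of put leaves its node's header, arrays and signals in canonical form, and lookups write nothing. The memory is therefore $\mathsf{can}(q)$.

### 4.6 Lock-Freedom and Wait-Freedom of Updates

**Lemma 9.** *During any $J+3$ consecutive iterations of Lines 23–24, some process performs a successful SC.*

*Proof.* Suppose not. Then memory is constant and agent $b$ is not idle. After at most one iteration, $g$ is an agent that is not idle. The call $\mathsf{step}(g)$ either performs an SC, which succeeds, or returns the holder of the lock that $g$ is waiting for. That holder is not idle. If it is also waiting, it waits at a strictly higher level, since locks are taken from the leaves up. So Line 32 returns at most $J+1$ times before an SC succeeds, a contradiction. ∎

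If only finitely many updates return, only finitely many jobs start. Each has finitely many instructions, so eventually no SC succeeds. After that, by Lemma 9, an update that keeps taking steps finds its agent idle. It then returns or succeeds in Line 21, a contradiction. This proves part 1 of Theorem 1.

**The wait-free variant.** Suppose that there are $p\le N$ processes. We add round-robin helping in the style of [15]. Process $i$ gets two words $\mathit{Req}_i$ and $\mathit{Res}_i$, both $\bot$ in every canonical representation. The *extended job* $(op,x,i,r)$ runs $\mathsf{job}(op,x)$ if $r$ is true. In either case, its last instruction before becoming idle writes $r$ to $\mathit{Res}_i$.

**Algorithm 4: wait-free updates.**
```
update(op, x) by process i:
47  Req_i ← (op, x)
48  serve(the next process in i's private round-robin order); serve(i)
49  r ← read(Res_i); step(h(x))
50  Req_i ← ⊥; Res_i ← ⊥; return r

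serve(i):
51  ρ ← LL(Req_i); if ρ = ⊥: return
52  (op, x) ← ρ; b ← h(x); g ← b
53  loop:
54      s ← LL(C_b)
55      if read(Res_i) ≠ ⊥ or not VL(Req_i): return
56      if s = idle: SC(C_b, first state of (op, x, i, lookup(x) ≠ [op = insert]))
57      else: g ← step(g); if g = ⊥: g ← b
```

A request is *open* from Line 47 until its result is written. When process $i$ reaches Line 49, the last instruction of its job is done. Its call of step ends that phase, unless the phase has already ended. So $\mathit{Res}_i$ is cleared only after the job has finished, and the proof of Lemma 6 covers the new instruction.

Suppose that Line 56 succeeds. The test in Line 55 shows that the request was open at some time after Line 54. Only agent $b$ can close it, and that agent has been idle since Line 54. So the request is still open when its job starts, and it is closed when the job ends. Each request therefore has at most one job. That job, and the lookup that preceded it, lie within the requesting update.

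The proofs of linearizability and history independence now apply as before. The two new cells of a process are cleared before its update returns.

Suppose that a call $\mathsf{serve}(i)$ takes infinitely many steps. Then its request stays open forever, and no later call $\mathsf{serve}(i)$ returns. By the round-robin rule, each process invokes at most $p$ further updates. So finitely many jobs start, and eventually no SC succeeds. But then the caller performs a successful SC, in Line 56 or by the argument of Lemma 9. This contradiction shows that updates are wait-free.

### 4.7 Expected Step Complexity

We return to Algorithm 2 and prove part 2 of Theorem 1. Let $W$ be the set of keys in the batch, so that $|W|\le n$.

**Lemma 10.** *Let $x\in W$ and $j<J$. The node of level $j$ on the path of $x$ overflows under $W$ with probability at most $2e^{9-k_j}$.*

*Proof.* Fix $h(x)$, and replace the other keys by a Poisson number of keys with mean $N$. This number is at least $N$ with probability at least $1/2$. By monotonicity, it suffices to prove the bound $e^{9-k_j}$ in the new experiment. Here the leaves receive independent Poisson numbers of keys with mean 1, and one leaf also receives $x$.

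Write $I(z)=|\mathrm{in}(z)|$ and $\theta_j=1+2^{-j}$. We show that $\mathbb E[e^{\theta_jI(z)}]\le e^9$ for every node of level $j$. At a leaf, the expectation is at most $e^2e^{e^2-1}<e^9$.

A node $z$ of level $j$ passes $P(z)=I(z)\mathbf 1[I(z)>k_j]$ keys to its parent, and
$$e^{\theta_{j+1}P(z)}\le1+e^{-k_j/2^{j+1}}e^{\theta_jI(z)}.$$
The parent has at most $k_j^4$ children, which are independent. Its expectation is therefore at most
$$\exp\big(k_j^4\,e^{9-k_j/2^{j+1}}\big)\le e.$$
The last step uses $4\ln k_j+9\le k_j/2^{j+1}$. This holds for $j=0$ because $k_0\ge64$. Increasing $j$ by one at most doubles the left side, and multiplies the right side by $k_j/2$. Markov's inequality completes the proof. ∎

Let $z^*(x)$ be the first node on the path of $x$ that does not overflow under $W$, and let $j^*$ be its level. This node does not overflow under any subset of $W$. So jobs and lookups on $x$ never go above it.

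Group the keys of $W$ by $z^*$. A group has at most $\mathrm{cap}(z^*)$ keys. Different groups use disjoint nodes and agents, since any node used by a group determines $z^*$ as the first node at or above it that does not overflow under $W$. Lemma 9 thus holds within each group, with $j^*$ in place of $J$.

If $j^*=0$, a lookup takes one step, and the group has $O(c)$ jobs of $O(1)$ instructions each. An update then takes $O(c)$ steps.

If $j^*\ge1$, let $\kappa=k_{j^*}^2$. The capacities on a path up to $z^*$ sum to $O(\kappa)$, so a lookup takes $O(\kappa\log u)$ steps. The group has at most $c\kappa$ jobs of $O(\kappa\log u)$ instructions each, and hence $O(c\kappa^2\log u)$ successful SCs.

Every iteration of Line 18 other than the last contains the start or the end of a job, so an update has $O(c\kappa)$ such iterations. An iteration of drain costs $O(\kappa)$ steps, and any $j^*+3=O(\kappa)$ consecutive ones contain a successful SC of the group. So an update takes $O(c\kappa^4\log u)$ steps under every schedule.

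It remains to average over $h$. We have $j^*\ge1$ only if $k_0$ other keys share the leaf of $x$, which has probability at most $(n/N)^{k_0}\le(n/N)^{2a}$. For $j\ge1$, the probability that $j^*=j$ is at most the geometric mean of this bound and the bound of Lemma 10 for level $j-1$. Therefore
$$\mathbb E\big[\kappa^4\,\mathbf 1[j^*\ge1]\big]\le(n/N)^a\sum_{j\ge1}k_{j-1}^{16}\sqrt{2e^{9-k_{j-1}}}=O\big((n/N)^a\big).$$
This completes the proof of Theorem 1. ∎

## 5 Lower Bounds for Dictionaries with Wait-Free Lookups

Fix an implementation as in Theorem 2, and fix its initialization. One process, the *writer*, performs updates. The other, the *reader*, performs one lookup.

Following [3], we build two executions that the reader cannot tell apart. The argument there makes every validation fail in both executions, and our table shows that this cannot always be arranged. We require only that the *same* cells be touched in the two executions. There are just $2^m$ sets of cells, so when $m$ is small we can find such executions by counting.

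### 5.1 Footprints

A *walk* is a solo execution of the writer that consists of complete updates, each taking a state to a different state. A *family* is a nonempty set of states that is connected under such updates. For a cell $\ell$ and a family $F$, let
$$V_\ell(F)=\{\mathsf{can}(q)[\ell]:q\in F\}.$$

For a walk $\alpha$ that ends in $F$, let $Z_F(\alpha)$ be the set of cells touched after $\alpha$ in some extension that stays in $F$. Extending $\alpha$ inside $F$ can only shrink this set. If no such extension shrinks it, we call $Z_F(\alpha)$ a *footprint* of $F$.

Every family has a footprint, obtained by choosing $\alpha$ to minimize $|Z_F(\alpha)|$. In a memoryless implementation the footprint is unique. It is the set of cells touched by the updates between states of $F$.

**Lemma 11.** *Let $F_0$ and $F_1$ be families, and let $v$ belong to every state of $F_1$ and to no state of $F_0$. If the families have a common footprint, then $V_\ell(F_0)\cap V_\ell(F_1)=\emptyset$ for some cell $\ell$. If only read-modify-write primitives are used, this holds without the assumption on footprints.*

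*Proof.* Suppose that the value sets intersect at every cell. Let $Z$ be the common footprint, witnessed by walks $\alpha_0$ and $\alpha_1$. After any extension of $\alpha_i$ inside $F_i$, the writer can stay in $F_i$, touch each cell of $Z$ in turn, and then move to any chosen state of $F_i$. In doing so it touches no cell outside $Z$.

Execution $i$ begins with $\alpha_i$, after which the reader invokes $\mathsf{lookup}(v)$. We maintain that the reader has the same local state and the same valid links in both executions.

Let $\ell$ be the next cell that the reader accesses. Choose $q_i\in F_i$ with $\mathsf{can}(q_0)[\ell]=\mathsf{can}(q_1)[\ell]$. In execution $i$, let the writer touch exactly $Z$ and stop in state $q_i$. Then let the reader take one step. It has lost the same links and finds the same value in both executions, so the invariant is preserved.

No update is pending at the reader's step, so by SQHI the step changes no value. The writer holds no link at that time. Hence the writer continues to behave as in a solo walk, and its updates return.

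By wait-freedom, the lookup eventually returns, with the same answer in both executions. But $v$ is absent throughout the lookup in one execution and present throughout in the other. This contradicts linearizability.

Without LL/SC there are no links, and the writer only has to move to $q_i$. ∎

### 5.2 Arbitrary Implementations

We need many families whose value sets intersect at every cell. For a state $T$, write $V_\ell(T)$ for the set of values of cell $\ell$ over all states that contain $T$. This set is nonempty, and it shrinks as $T$ grows.

Fix a real number $\lambda\ge2$, and put
$$j=\lfloor w/\log\lambda\rfloor+1,\qquad r=\lfloor n/(2j)\rfloor.$$

**Lemma 12.** *Every cell $\ell$ has a nonempty set $D_\ell$ of values such that $|V_\ell(T)\cap D_\ell|\ge|D_\ell|/\lambda$ whenever $|T|\le2r$.*

*Proof.* Start with $B=\emptyset$. While some $T$ with $|T|\le2r$ has $|V_\ell(B\cup T)|<|V_\ell(B)|/\lambda$, add $T$ to $B$. After $j$ rounds we would have $|B|\le n$ and
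$$1\le|V_\ell(B)|<2^w/\lambda^j<1.$$
So the process stops after fewer than $j$ rounds, with $|B|\le n-2r$. Take $D_\ell=V_\ell(B)$, and note that $V_\ell(B\cup T)\subseteq V_\ell(T)\cap D_\ell$. ∎

**Lemma 13.** $\displaystyle 3m+1\ \ge\ r\log\frac{u}{2\lambda wn^2}.$

*Proof.* We may assume that $r\ge1$ and $u>2\lambda wn^2$. Let $y=\lfloor u/(4\lambda wn)\rfloor$. A *window* is a pair $(R,Y)$ of disjoint sets of keys with $|R|=r$ and $|Y|=y$. Its family $F(R,Y)$ consists of the states that contain $R$ and avoid $Y$.

A value in $V_\ell(R)\cap D_\ell$ is *lost* for the window if it is not in $V_\ell(F(R,Y))$. Cell $\ell$ is *exceptional* if at least $|D_\ell|/(2\lambda)$ of its values are lost. A window is *good* if it has at most $m/w$ exceptional cells.

*At least half of the windows are good.* Fix $R$, and choose $Y$ uniformly. Each value in $V_\ell(R)$ occurs in some state $q\supseteq R$, and it can be lost only if $Y$ meets $q$. This has probability at most
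$$\frac{(n-r)y}{u-r}\le\frac{ny}{u}\le\frac1{4\lambda w}.$$
By Markov's inequality, each cell is exceptional with probability at most $1/(2w)$. A second application shows that the window is good with probability at least $1/2$.

*Signatures.* Give each good window a signature with three parts: a footprint of its family, its set of exceptional cells, and one value from $V_\ell(F(R,Y))$ for each exceptional cell $\ell$. Each part takes at most $m$ bits, so there are at most $2^{3m}$ signatures.

Suppose that good windows $(R,Y)$ and $(R',Y')$ have the same signature. We claim that their value sets intersect at every cell. At an exceptional cell, they share the recorded value. At any other cell, $V_\ell(R\cup R')\cap D_\ell$ has at least $|D_\ell|/\lambda$ values by Lemma 12. All of them lie in both $V_\ell(R)$ and $V_\ell(R')$. Each window loses fewer than $|D_\ell|/(2\lambda)$ of them, so some value survives in both.

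The two families also share a footprint. By Lemma 11, $R\cap Y'=\emptyset$.

*Counting.* By averaging, some set of $r+y$ keys has the property that at least half of its $\binom{r+y}{r}$ splits into a window are good. Any two distinct splits satisfy $R\cap Y'\ne\emptyset$, so the good ones have distinct signatures. Since $1\le r\le n/2$,
$$2^{3m+1}\ge\binom{r+y}{r}\ge\Big(\frac{r+y}{r}\Big)^r\ge\Big(\frac{u}{2\lambda wn^2}\Big)^r.\qquad∎$$

*Proof of Theorem 2, part 1.* Let $\delta=\varepsilon/(2+\varepsilon)$, so that $u/n^2\ge u^\delta$. Take $\lambda=u^{\delta/2}$. Since $w=O(\log u)$, we have $j=O(1)$ and $r=\Omega(n)$. Lemma 13 gives $3m+1\ge r\log(u^{\delta/2}/(2w))=\Omega(n\log u)$. ∎

### 5.3 Memoryless Implementations and Read-Modify-Write Primitives

For $R\subseteq P\subseteq\mathcal U$, let $[R,P]$ be the family of states $q$ with $R\subseteq q\subseteq P$. Suppose that $|R|<n$. We say that cell $\ell$ *decides* a key $v\in P\setminus R$ over $[R,P]$ if
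$$V_\ell([R\cup\{v\},P])\cap V_\ell([R,P\setminus\{v\}])=\emptyset.$$

**Lemma 14.** *Let $k=n-|R|$. A cell decides at most $w2^{w/k}$ keys over $[R,P]$. If $w<k$, it decides at most $w$ keys.*

*Proof.* Suppose that the cell decides $t$ keys. Adding different sets of at most $k$ of these keys to $R$ gives different values in the cell. Hence $\sum_{i\le k}\binom ti\le2^w$. If $w<k$, this forces $t\le w$. If $k\le w$, then either $t<k$ or $(t/k)^k\le2^w$. In both cases $t\le k2^{w/k}\le w2^{w/k}$. ∎

*Proof of Theorem 2, part 3.* By the last sentence of Lemma 11, every key is decided by some cell over $[\emptyset,\mathcal U]$. By Lemma 14, each cell decides at most $w$ keys. So $u\le mw$. ∎

*Proof of Theorem 2, part 2.* Put $r=\lfloor n/2\rfloor$ and $k=n-r$. Let $Z(R,P)$ be the footprint of $[R,P]$. Since the implementation is memoryless, a larger family has a larger or equal footprint. Call $v\in P\setminus R$ *essential* for $(R,P)$ if $Z(R,P\setminus\{v\})\ne Z(R,P)$.

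*Choosing a universe with few essential keys.* Pick a uniform $r$-set $R$, and add the other keys in uniformly random order. Let $P_s$ be the resulting set when it has $s$ keys. The footprint $Z(R,P_s)$ grows at most $m$ times. So for some $s$ with $u/2<s\le u$, the key added last to $P_s$ is essential with probability at most $2m/u$.

Given $R$ and $P_s$, that key is uniform in $P_s\setminus R$. Hence the expected number of essential keys is at most $2m$. Fix a set $P$ of size $s$ for which this bound holds on average over the $r$-sets $R\subseteq P$. At least half of these sets have at most $4m$ essential keys, and we call them *good*.

*Sets with equal footprints.* Let $R,R'\subseteq P$ be $r$-sets with $Z(R,P)=Z(R',P)=Z$. We claim that every $v\in R\setminus R'$ is essential for $(R',P)$, or is decided by some cell over $[R',P]$. Suppose not, and take
$$F_0=[R',P\setminus\{v\}],\qquad F_1=[R,P]\cup[R'\cup\{v\},P].$$
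Every state of $F_1$ contains $v$, and $F_1$ is connected because $R\cup R'$ lies in both of its parts.

An update between two states of $F_1$ stays within any part that contains the smaller of the two states. The footprint of $F_1$ is therefore $Z\cup Z(R'\cup\{v\},P)=Z$. The footprint of $F_0$ is also $Z$, because $v$ is not essential. The value sets intersect at every cell, because no cell decides $v$. This contradicts Lemma 11.

*Counting.* Fix a good set $R'$. By the claim and Lemma 14, all $r$-sets with the same footprint as $R'$ lie inside one set of at most
$$M=r+4m+mw2^{w/k}\le(r+5mw)\,2^{w/k}$$
keys. They make up at most a fraction $(M/s)^r$ of the $r$-subsets of $P$. There are at most $2^m$ footprints, so $2^m(M/s)^r\ge1/2$. Using $s>u/2$ and $r\le k$, we get
$$m+1\ge r\log\frac{u}{2M}\ge r\log\frac{u}{n+10mw}-w.$$

For the two consequences, we may assume that $m\le n\log u$ and $w\le n\log u$. If $w=O(\log u)$ and $u\ge n^{1+\varepsilon}$, or if $u\ge n^{2+\varepsilon}$, then $u/(n+10mw)\ge u^{\Omega(1)}$. Hence $m+w=\Omega(n\log u)$. In the first case, $w$ is negligible for large $n$. ∎

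## 6 Related Work

**History-independent data structures.** History independence originates with Micciancio [18] and Naor and Teague [19]. Hartline et al. [14] related its strong form to canonical representations. Blelloch and Golovin [9] gave efficient strongly history-independent hashing, and Shun and Blelloch [22] allowed concurrency among operations of one type.

**Concurrent history independence.** Attiya et al. [2] defined SQHI and gave a wait-free universal construction that stores the whole object in one cell. Their hash table paper [3] is the closest work to ours. Lemma 11 extends its two-execution argument, and the read-modify-write case of that lemma is already stated there. The count in Lemma 14 adapts one made there for tables that store keys directly. The footprints and the arguments that count them are new, to our knowledge.

Bencivenga, Habashi and Woelfel [7] and Bencivenga and Woelfel [8] implement LL/SC in software while preserving the weaker *quiescent* history independence. As [7] explains, a software implementation exposes links, so the table of [3] does not remain SQHI on top of it. The same is true of ours. Part 3 of Theorem 2 shows that no compact table with narrow read-modify-write cells can combine SQHI with wait-free lookups. Attiya, Oshman and Schiller [4] obtain wait-free lookups in a compact linear-probing table that uses tombstones and is not history independent.

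**Filters and overflow hashing.** Lemma 3 is a standard construction from two-stage group testing [12]. Correcting a filter's false positives by further filters is an idea from the Bloomier filter of Chazelle, Kilian, Rubinfeld and Tal [11], and it also appears in cascading Bloom filters [21]. Lemma 4 is a worst-case version of that cascade. What we add is the observation that its zeros can be decoded from an arbitrary union, and hence sent through invalidated links. Passing overflowing keys to further tables is classical; see, for example, [10].

**Helping.** Writers help disturbed readers in Peterson's register [20] and in the snapshot of Afek et al. [1]. There the help is left in memory. Reading and writing in opposite orders goes back to Lamport [17]. Running a lock holder's code on its behalf is due to Turek, Shasha and Prakash [23] and Barnes [5]; see also [6]. Greenwald [13] likewise advances a shared program counter one step at a time. Section 4.3 applies these ideas with a fixed word for each agent, so that nothing remains when a job ends.
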